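# Online Selection of Diverse Committees with Exact Quotas and Constant Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volunteers for a committee of size $K$ arrive one at a time from an unknown distribution, and each must be accepted or rejected at once. Do, Atif, Lang and Usunier gave a strategy whose regret and constraint violation are $\tilde O(\sqrt T)$ after $T$ volunteers. We give a strategy that always meets any prescribed feasible quotas on the features, so that every group can be represented to within one seat. With probability $1-\delta$, it stops $O(\log(1/\delta)/p_{\min})$ steps after the first moment at which the volunteers seen contain such a committee. Here $p_{\min}$ is the probability of the rarest profile, and the hidden constant depends only on the feature domains. The delay does not grow with $K$, and its dependence on $p_{\min}$ and $\delta$ is optimal even when the distribution is known.

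## 1 Introduction

The organisers of a citizens' assembly usually announce quotas: so many seats for each gender, age group and region. When volunteers must be answered immediately, quotas can be expensive to honour. A few careless acceptances may leave seats that only a rare kind of volunteer can fill.

Do et al. [2021] formalised the resulting trade-off between representativeness and the number of volunteers screened. Their main theorem concerns an unknown distribution over $m$ profiles. With probability $1-\delta$, their strategy RL-CMDP has regret and constraint violation $O(\sqrt{mT\log(mT/\delta)})$ after $T$ volunteers. A committee of size $K$ may therefore miss its targets by about $\sqrt K$ seats.

We remove this error, and we measure screening cost against a stronger benchmark. Let $\tau^*$ be the first time at which some $K$ of the volunteers seen so far satisfy the quotas. No procedure can meet the quotas earlier, even if it knows the future or may recall rejected volunteers. We prove three results.

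1. A strategy that does not know the distribution always meets the quotas, and its delay beyond $\tau^*$ is bounded independently of $K$, with exponential tails (Theorem 1). The representation loss drops from $\tilde O(1/\sqrt K)$ to less than $1/K$. For almost every distribution, the expected regret in the sense of Do et al. is $O(1)$ (Corollary 1).
2. The order $\log(1/\delta)/p_{\min}$ of the delay cannot be improved, already for two binary features and a known distribution (Theorem 2).
3. At a given horizon $T$, a simpler strategy has regret $\tilde O(\sqrt T)$ and constraint violation less than $m$, with no dependence on $p_{\min}$ (Theorem 3).

Section 2 reviews earlier work and Section 3 gives the model. Sections 4, 5 and 6 present the three results, and Section 7 concludes. All proofs are in Appendix A.

## 2 Related work

**Representative committees and sortition.** Lang and Skowron [2018] study multi-attribute representation when all candidates are available in advance. Flanigan et al. [2020; 2021] draw a panel with lower and upper quotas from a given pool, aiming at fair individual selection probabilities. Our model is the online one of Do et al. [2021], which is the closest work. Besides RL-CMDP, they analyse a stationary policy for a known distribution, with loss $O(1/\sqrt K)$, and a greedy rule that has small loss but can be very slow.

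**Online learning with constraints.** General primal-dual methods give regret and violation $\tilde O(\sqrt T)$, including for equality constraints or without Slater's condition [Wei et al., 2019; Yu et al., 2026]. Smirnov and Vershynin [2026] keep a random walk bounded by discarding steps. Their steps are symmetric, and they discard a constant fraction of them.

**Constant regret in online allocation.** Arlotto and Gurvich [2019] obtain bounded regret against hindsight for the multi-secretary problem. Vera and Banerjee [2021] and Banerjee and Freund [2025] extend this to broad classes of problems with finitely many types. For packing problems, the distribution may also be unknown [Li et al., 2024; Xie et al., 2025; Li and Zhang, 2026]. We borrow two ideas from this literature. One is to accept a type when a re-solved linear program uses at least half of its expected supply. The other is the *compensated coupling* of Vera and Banerjee, in which the hindsight solution is repaired after each online decision.

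In these works the horizon is exogenous, and one wrong decision has a bounded effect on the objective. In our problem the horizon is itself the objective, the constraints are hard and two-sided, and one wrong decision can cost $1/p_{\min}$ steps. The new ingredients are a stability bound that scales with the frequency of each profile (Lemma 3) and an accounting of repairs in units of time (Lemma 6).

We also use classical tools: lexicographic optimisation with weights [Fujishige, 1980], elementary vectors [Rockafellar, 1969], and time reversal of random walks [Feller, 1971].

## 3 Formal setting

### 3.1 Problem definition

A *profile* is an element $x=(x^1,\dots,x^d)$ of a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ of size $m\ge2$. Each feature $i$ has a target distribution $\rho^i$ on $\mathcal X_i$. Volunteers $x_1,x_2,\dots$ are drawn i.i.d. from $p$, and decisions are immediate and final. Like Do et al., we assume $p_{\min}=\min_xp(x)>0$. Section 6 drops this assumption.

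Vectors are indexed by $\mathcal X$, and inequalities between them are coordinatewise. We write $e_x$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $y^i_j=\sum_{x:x^i=j}y(x)$. The vectors $n_t$ and $c_t$ count the volunteers seen and accepted in the first $t$ steps.

A vector $y\ge0$ is *balanced* if $y^i_j=\rho^i_j\|y\|_1$ for all $i,j$. For $u\ge0$, let
$$G(u)=\max\{\|y\|_1:\ y\text{ balanced},\ y\le u\}.$$
The optimal selection rate of Do et al. is $g^*=G(p)$. Their regret and constraint violation are
$$R(T)=g^*T-\|c_T\|_1,\qquad R^c(T)=\max_{i,j}\big|(c_T)^i_j-\rho^i_j\|c_T\|_1\big|,$$
and the representation loss is $R^c(T)/\|c_T\|_1$.

### 3.2 Quotas and the hindsight benchmark

Given $K\ge1$ and integer quotas $\underline b^i_j\le\overline b^i_j$, let
$$Q=\{y\ge0:\ \|y\|_1=K,\ \underline b^i_j\le y^i_j\le\overline b^i_j\text{ for all }i,j\}.$$
We assume $Q\neq\emptyset$, and call its integer points *admissible committees*. Any bound on the representation loss can be expressed by such quotas. The *tight quotas* are $\lfloor K\rho^i_j\rfloor$ and $\lceil K\rho^i_j\rceil$. For them, $Q$ contains $K$ times the product of the targets.

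The benchmark is
$$\tau^*=\min\{t:\ z\le n_t\text{ for some admissible committee }z\}.$$
A strategy that completes an admissible committee at time $\tau$ has *delay* $\tau-\tau^*\ge0$.

Let $A$ be the $0/1$ matrix of the map $y\mapsto(\sum_xy(x),(y^i_j)_{i,j})$, and let $\kappa$ be the largest absolute value of its subdeterminants. Put
$$\Gamma=m\kappa,\qquad H=\sum_x\frac1{p(x)}\le\frac m{p_{\min}}.$$
If $d\le2$, the rows of $A$ form two laminar families, so $A$ is totally unimodular and $\kappa=1$. In general, Hadamard's inequality gives $\kappa\le(d+1)^{(\tilde d+1)/2}$, where $\tilde d=\sum_i(|\mathcal X_i|-1)$.

For an integer vector $c\ge0$, a *plan* is an element of $Q(c)=\{y\ge0:c+y\in Q\}$. Plans can be rounded, and one plan can be moved towards another in a controlled way.

**Lemma 1.** *From any $y\in Q(c)$ one can compute an integer plan $z\in Q(c)$ with $z\le y+m\mathbf 1$.*

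**Lemma 2.** *Let $y,z\in Q(c)$ with $y(x)\ne z(x)$. There is a vector $\phi$ such that:*

- *$z+\alpha\phi\in Q(c)$ for all $\alpha\in[0,1]$;*
- *each $\phi(w)$ lies between $0$ and $y(w)-z(w)$;*
- *$|\phi(x)|\ge|y(x)-z(x)|/m$;*
- *the nonzero entries of $\phi$ are within a factor $\kappa$ of one another in absolute value.*

## 4 $p$ is unknown: levelling strategy

### 4.1 Our strategy

Given an estimate $\hat p>0$, the *load* of a profile $x$ in a plan $y$ is $y(x)/\hat p(x)$. It estimates the time needed to collect $y(x)$ such volunteers. A *level plan* is one whose loads, sorted in decreasing order, are lexicographically smallest. It can be found with $O(m^2)$ linear programs: minimise the largest unfixed load, fix a load that cannot then be lowered, and repeat.

> **Algorithm 1: Level.** *Input:* $K$ and the quotas. For $t=1,2,\dots$:
>
> 1. Set $\hat p_t=(n_{t-1}+\mathbf 1)/t$. Compute a level plan $y_t\in Q(c_{t-1})$ for $\hat p_t$, and let $s_t$ be its largest load.
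> 2. Test the two conditions:
>    - (C1) $s_t\min_x\hat p_t(x)<16m$;
>    - (C2) $2s_{t'}\le t-t'$ for some integer $t'\in[t/2,t]$.
> 3. If either holds, *close*: round $y_t$ to an integer plan $z$ by Lemma 1, accept the first $z(x)$ volunteers of each profile $x$ among $x_t,x_{t+1},\dots$, and stop.
> 4. Otherwise observe $x_t$, and accept if and only if its load is at least $s_t/2$.

Condition (C1) says that little time remains. Condition (C2) says that a recent forecast of the remaining time has been overrun by a factor of two.

An acceptance in step 4 implies $y_t(x_t)\ge8m$, so $y_t-e_{x_t}$ is a nonzero element of $Q(c_t)$. Hence a plan always exists, and the output is admissible.

Minimising all the loads, rather than only the largest, has the following benefit.

**Lemma 3.** *Let $y\in Q(c)$ be a level plan for $\hat p$, where $0.9p\le\hat p\le1.1p$. Suppose that some $z\in Q(c)$ satisfies $z\le u$, and that $r,\eta\ge0$ satisfy $|u(v)-r\hat p(v)|\le\eta\sqrt{p(v)}$ for all $v$. Then*
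$$y(w)\le u(w)+2\eta\sqrt{\Gamma p(w)}\qquad\text{for all }w.$$

Think of $u$ as the actual future supply. The level plan overdraws each profile only on the scale of that profile's own fluctuations, however uncertain the other profiles are.

### 4.2 Theoretical guarantees

**Theorem 1.** *For every $p>0$, every $K$ and all feasible quotas, Level stops almost surely and returns an admissible committee. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\tau-\tau^*=O\big(\Gamma^4H\log(m/\delta)\big).$$
*Consequently $\mathbb E[\tau-\tau^*]=O(\Gamma^4H\log m)$. The hidden constants are absolute.*

For fixed feature domains, the expected delay is a constant multiple of the time needed to see one volunteer of the rarest profile. This covers both the cost of learning $p$ and the cost of deciding online. No non-degeneracy condition is needed, and $\delta$ is not an input.

Since the quotas are arbitrary, the theorem applies at every point of the trade-off between loss and screening cost. Fix an attainable tolerance and give Level the corresponding quotas. Outside an event of probability $\delta$, whenever another procedure finds a committee within that tolerance at time $\tau'$, Level finishes on the same stream by time $\tau'+O(\Gamma^4H\log(m/\delta))$.

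We now return to the criteria of Do et al. Consider the polytope of distributions on $\mathcal X$ with marginals $\rho$, and let $1/\Lambda$ be the smallest positive entry of any of its vertices. The constant $\Lambda$ does not depend on $p$. If the targets are multiples of $1/q$ for an integer $q$, Cramer's rule gives $\Lambda\le q\kappa$.

**Corollary 1.** *With tight quotas, Level has $R^c(\tau)<1$ and representation loss less than $1/K$ almost surely. With probability at least $1-\delta$, writing $\ell=\log(3m/\delta)$,*
$$R(\tau)=O\big(\Lambda\sqrt{mK\ell}+(\Lambda^2m+\Gamma^4H)\ell\big).$$
*Moreover, for every $p>0$ outside a finite union of linear hyperplanes determined by $\rho$, there is a constant $C(p,\rho)$ such that $\mathbb E[R(\tau)]\le C(p,\rho)$ for all $K$.*

The last bound says that $\mathbb E[\tau]\le K/g^*+O(1)$. Do et al. reach $K/g^*$ by assuming that $p$ is known and allowing a loss of order $1/\sqrt K$.

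## 5 $p$ is known: a matching lower bound

Knowing $p$ does not improve the order of the delay. Our instance adapts an example for the multi-secretary problem that Arlotto and Gurvich [2019] credit to Kleinberg.

**Example 1.** The features are gender $\{M,F\}$ and age $\{S,J\}$, and $K$ is a multiple of $4$. The committee must contain exactly $K/2$ women and $3K/4$ seniors. For $0<\epsilon\le1/100$, the distribution is:

| | $S$ | $J$ |
|---|---|---|
| $M$ | $1/5+\epsilon/2$ | $2/5-\epsilon$ |
| $F$ | $2/5-\epsilon/2$ | $\epsilon$ |

Here $g^*=4/5$, $\Gamma=4$ and $H=\Theta(1/\epsilon)$. Seniors are the bottleneck. To use them all, a strategy must accept just the right number of junior women before it learns the genders of the last seniors.

**Theorem 2.** *For every $\gamma\ge1$ there is a constant $C_\gamma$ with the following property. In Example 1 with $K\ge C_\gamma/\epsilon^2$, every online strategy that returns only admissible committees satisfies*
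$$\mathbb P[\tau-\tau^*\ge\gamma/p_{\min}]\ge e^{-1000\gamma},$$
*even if it is randomised and knows $p$.*

On these instances, Theorem 1 is therefore tight up to an absolute constant, both in expectation and for small $\delta$. Taking $\epsilon$ of order $K^{-1/2}$ also shows that no bound on the expected delay that is uniform in $p$ can be $o(\sqrt K)$.

## 6 $p$ has very rare profiles: cautious strategy

Theorem 1 is weak when $p_{\min}$ is tiny. At a given horizon $T\ge2$, the violation can still be bounded independently of $T$ and $p$. We use doubling episodes with a safety margin, as Agrawal et al. [2014] do for packing problems.

> **Algorithm 2: Cautious.** *Input:* $T,\rho,\delta$. Put $J=\lceil\log_2T\rceil$, $\ell=\log(4mJ/\delta)$, $T_j=\lceil T/2^{J-j}\rceil$ and $k_j=T_{j+1}-T_j\le T_j$. Reject $x_1$. For $j=0,\dots,J-1$:
>
> 1. Set $u_j(x)=\big(\sqrt{n_{k_j}(x)}-2\sqrt\ell\big)_+^2$.
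> 2. Find a balanced $y_j\le u_j$ with $\|y_j\|_1=G(u_j)$, and put $Y_j=y_0+\dots+y_j$.
> 3. For $T_j<t\le T_{j+1}$, accept $x_t$ if and only if $c_{t-1}(x_t)<\lfloor Y_j(x_t)\rfloor$.

**Theorem 3.** *For every distribution $p$, possibly with zero entries, Cautious satisfies with probability at least $1-\delta$*
$$R(T)\le21\Lambda\sqrt{m\ell g^*T}+m+1,\qquad R^c(T)<m.$$
*On this event, the representation loss is at most $2m/(g^*T)$ if $g^*T\ge2000\Lambda^2m\ell$.*

Compared with RL-CMDP, the loss decreases as $1/T$ instead of $\sqrt{\log T/T}$. The price is knowledge of $T$ and the factor $\Lambda$ in the regret.

## 7 Conclusion

Exact quotas can be met online, without knowing the distribution, with a delay that does not depend on the committee size and is optimal in $p_{\min}$ and $\delta$. Our guarantees concern the final committee, whereas those of RL-CMDP also apply at intermediate times. Our constants are large, and we make no claim about performance on small assemblies. The bound of Theorem 1 is polynomial in $m$ and $1/p_{\min}$ for two features. Whether its dependence on $\kappa$ is necessary for three or more features remains open.

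## A Proofs

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* For each feature $i$, round the numbers $(c+y)^i_j$ up or down to integers $b^i_j$ with sum $K$. These satisfy the quotas, because the quotas are integers. The differences $b^i_j-(c+\lfloor y\rfloor)^i_j$ are nonnegative integers. For every $i$ they sum to the same number $k=\|y-\lfloor y\rfloor\|_1<m$.

For each feature, list $k$ values with these multiplicities. Reading the $d$ lists in parallel gives $k$ profiles. Add them to $\lfloor y\rfloor$ to obtain $z$. ∎

*Proof of Lemma 2.* An *elementary vector* of a subspace is a nonzero vector of inclusion-minimal support. Every vector $a$ in an $m$-dimensional subspace is a sum of at most $m$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $a$ [Rockafellar, 1969].

Apply this to $(y-z,A(y-z))$ in the kernel of $[A\ \ {-I}]$, which has dimension $m$. Let $(\phi,A\phi)$ be the summand with the largest $|\phi(x)|$. The second and third properties follow immediately.

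For $\alpha\in[0,1]$, every entry of $z+\alpha\phi$ and of $A(z+\alpha\phi)$ lies between its values at $z$ and at $y$. This gives the first property. By Cramer's rule, an elementary vector of this kernel is proportional to an integer vector with entries bounded by $\kappa$ in absolute value. This gives the fourth. ∎

*Proof of Lemma 3.* Suppose $E=y(w)-u(w)>0$, so that $y(w)-z(w)\ge E$. Lemma 2, with the roles of $y$ and $z$ exchanged, gives a feasible direction $\phi$ at $y$ with $\phi(w)\le-E/m$.

Among the profiles in the support of $\phi$, consider those of largest load. If $\phi$ were negative on all of them, a small step along $\phi$ would improve $y$ lexicographically. So some $v$ has $\phi(v)>0$ and load at least that of $w$. For this $v$,
$$u(v)-y(v)\ge z(v)-y(v)\ge\phi(v)\ge E/\Gamma.$$
Write the load of $w$ as $r+\Delta$. The hypothesis on $u$ gives
$$E\le\Delta\hat p(w)+\eta\sqrt{p(w)},\qquad E/\Gamma+\Delta\hat p(v)\le\eta\sqrt{p(v)}.$$

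There are three cases.

- If $\Delta\le0$, the first inequality suffices.
- If $\Delta>0$ and $p(v)\le p(w)/\Gamma$, the second gives $E\le\eta\sqrt{\Gamma p(w)}$.
- If $\Delta>0$ and $p(v)>p(w)/\Gamma$, the second gives $\Delta\hat p(w)\le\frac{11}9\eta\,p(w)/\sqrt{p(v)}\le\frac{11}9\eta\sqrt{\Gamma p(w)}$. The first then gives the claim, because $1+\frac{11}9\sqrt\Gamma\le2\sqrt\Gamma$ for $\Gamma\ge2$. ∎

### A.2 Proof of Theorem 1

We first show that arrivals concentrate when read backwards from the hindsight time. We then maintain a plan that fits within the remaining arrivals plus a bounded debt. Finally we bound the length of the closing phase.

Set
$$L=\log\frac{9m^3}\delta,\qquad\epsilon_0=\frac{\sqrt{p_{\min}}}{20},\qquad\epsilon_{x,w}=\min\Big\{\epsilon_0,\frac{p(x)}{200\sqrt{\Gamma^3p(w)}}\Big\},$$
$$\theta(\epsilon)=\frac{2L}{\epsilon^2},\qquad t_0=\theta(\epsilon_0)=\frac{800L}{p_{\min}},\qquad M=3\cdot10^5\,\Gamma^4LH.$$
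Let $\mathcal E$ consist of $\epsilon_0$ and all the $\epsilon_{x,w}$. In this subsection, $T=\max\{\tau^*,\lceil3M\rceil\}$. It is finite almost surely, by Lemma 1 and $p>0$. Let $f$ be the step at which Level closes, with $f=\infty$ if it never does.

**Concentration.** Call a finite or infinite sequence of profiles *regular* if, for every prefix length $k$, every profile $v$ and every $\epsilon\in\mathcal E$, the number $S_k(v)$ of occurrences of $v$ in the prefix satisfies
$$|S_k(v)-kp(v)|\le\sqrt{p(v)}\,(\epsilon k+L/\epsilon).$$

**Lemma 4.** *An i.i.d. sequence from $p$ is regular with probability at least $1-\delta/3$.*

*Proof.* Put $\alpha=\epsilon/\sqrt{p(v)}\le1$. Since $e^{\pm\alpha}-1\mp\alpha\le\alpha^2$, both processes
$$\exp\big(\pm\alpha(S_k(v)-kp(v))-\alpha^2kp(v)\big)$$
are nonnegative supermartingales starting at $1$. Each ever exceeds $e^L$ with probability at most $e^{-L}$. A union bound gives failure probability at most $2m(m^2+1)e^{-L}\le\delta/3$. ∎

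**Lemma 5.** *The reversed sequence $x_{T-1},\dots,x_1$ is regular with probability at least $1-\delta/3$.*

*Proof.* The time $T$ is the first time at which $n_t$ enters the deterministic set
$$U=\{u:\ \|u\|_1\ge\lceil3M\rceil,\ u\ge z\text{ for some admissible committee }z\}.$$
This set is closed upwards. Fix a word $\omega=(\omega_1,\dots,\omega_k)$ with count vector $a$, and put $p(\omega)=\prod_ip(\omega_i)$. Splitting according to the value $T=j+k+1$ and using independence,
$$\mathbb P\big[T>k,\ (x_{T-1},\dots,x_{T-k})=\omega\big]=p(\omega)\sum_{j\ge0}\mathbb P[n_j+a\notin U,\ n_{j+1}+a\in U].$$
The events in the sum are disjoint, so the right side is at most $p(\omega)$.

Now sum over the irregular words all of whose proper prefixes are regular. Their total weight is the probability that an i.i.d. sequence is irregular, which Lemma 4 bounds. ∎

The event $\{f=t\}$ depends only on $x_1,\dots,x_{t-1}$. Hence, given $f<\infty$, the sequence $x_f,x_{f+1},\dots$ is i.i.d. With probability at least $1-\delta$, the original sequence, the reversed sequence and this last sequence (if it exists) are all regular. We assume this from now on. The rest of the argument is deterministic.

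Let $N$ be any of the vectors
$$k\hat p_k=n_{k-1}+\mathbf 1,\qquad n_T-n_{T-k},\qquad n_{T-1}-n_{T-1-k},\qquad n_{f+k-1}-n_{f-1},$$
for a $k\ge1$ at which it is defined. In the first two, the term not covered by regularity adds an error of at most $1\le\sqrt{p(v)}L/\epsilon$. So for all $v$ and all $\epsilon\in\mathcal E$,
$$|N(v)-kp(v)|\le\epsilon\sqrt{p(v)}\,(k+\theta(\epsilon)).\tag{1}$$
Since $\epsilon\sqrt{p(v)}\le p(v)/20$, this implies
$$0.9p\le\hat p_t\le1.1p\quad\text{if }t\ge t_0,\tag{2}$$
$$N\le1.1\,\theta(\epsilon)\,p\quad\text{if }k\le\theta(\epsilon),\tag{3}$$
$$N\ge(0.95k-0.05t_0)\,p.\tag{4}$$

**Repairing the hindsight plan.**

**Lemma 6.** *For every $t$ with $0\le t\le T$ and $t<f$, there is $z_t\in Q(c_t)$ with $z_t\le n_T-n_t+Mp$.*

*Proof.* We construct plans $z_t\in Q(c_t)$ and debts $D_t$ such that $z_t\le n_T-n_t+D_tp$, and then show that $D_t\le M$. Start with $D_0=t_0$ and an admissible committee $z_0\le n_T$.

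At step $t\ge1$, abbreviate $x=x_t$, $y=y_t$, $s=s_t$, $\hat p=\hat p_t$ and $z=z_{t-1}$. Put
$$u=n_T-n_{t-1}+D_{t-1}p,\qquad r=T-t+1+D_{t-1}.$$
Then $z\le u$. Also $s\hat p(x)\ge16m\ge32$, because (C1) fails.

We choose a set $W_t$ of *charged* profiles and put
$$D_t=D_{t-1}+\sum_{w\in W_t}\frac\kappa{p(w)}.$$
Write $\mathbf 1_{W_t}$ for the indicator vector of $W_t$. It suffices to find $z'\in Q(c_{t-1})$ as follows.

- If $x$ is accepted, we need $z'(x)\ge1$ and $z'\le u+\kappa\mathbf 1_{W_t}$. We then take $z_t=z'-e_x$.
- If $x$ is rejected, we need $z'\le u-e_x+\kappa\mathbf 1_{W_t}$. We then take $z_t=z'$.

Since $r\ge t_0$, inequality (1) gives $0.9rp\le u\le1.1rp$. With (2), this yields
$$\tfrac9{11}r\hat p\le u\le\tfrac{11}9r\hat p\qquad\text{if }t\ge t_0.\tag{5}$$

*Construction.* If $x$ is accepted and $z(x)\ge1$, or if $x$ is rejected and $z(x)\le u(x)-1$, take $z'=z$ and $W_t=\emptyset$. For any other rejection at a time $t<t_0$, take $z'=z$ and $W_t=\{x\}$. Two cases remain.

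- The volunteer is accepted and $z(x)<1$. Then $y(x)-z(x)\ge s\hat p(x)/2-1$.
- The volunteer is rejected, $t\ge t_0$ and $z(x)>u(x)-1$. Since $z\le u$ is a plan, (5) gives $s\le\frac{11}9r$. Hence $u(x)\ge(\frac9{11})^2s\hat p(x)\ge\frac23s\hat p(x)$, and $z(x)-y(x)\ge s\hat p(x)/6-1$.

In both cases $|y(x)-z(x)|\ge s\hat p(x)/8$. Lemma 2 gives $\phi$ with $|\phi(x)|\ge s\hat p(x)/(8m)\ge2$. Take
$$z'=z+\phi/|\phi(x)|,\qquad W_t=\{w:z'(w)>u(w)\}.$$
The coordinate $x$ moves by one in the required direction, and every coordinate moves by at most $\kappa$. So $z'$ has the required properties.

For $w\in W_t$ we have $\phi(w)>0$, hence $\phi(w)\ge|\phi(x)|/\kappa$. Also $y(w)\ge z(w)+\phi(w)\ge z'(w)+\phi(w)/2$. Therefore
$$y(w)-u(w)>\frac{s\hat p(x)}{16\Gamma}.\tag{6}$$
As $y(w)\le s\hat p(w)$ and $u(w)\ge0$, it follows that
$$\hat p(x)\le16\Gamma\hat p(w).\tag{7}$$
Inequality (7) also holds for the early rejections, where $w=x$.

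Now fix a pair $(x,w)$. We count the steps with $x_t=x$ and $w\in W_t$.

*Charges before $t_0$.* By (7) and (3), each such step has
$$n_t(x)=t\hat p_t(x)\le16\Gamma\,t\hat p_t(w)\le18\Gamma t_0p(w).$$
The numbers $n_t(x)$ at these steps are distinct positive integers. So there are at most $18\Gamma t_0p(w)$ such steps, and they add at most $18\kappa\Gamma t_0$ to the debt.

*Charges from $t_0$ on.* If such a step exists, then (7) and (2) give $p(x)\le20\Gamma p(w)$. Put $\epsilon=\epsilon_{x,w}$. We claim that every such step has $\min\{t,r\}<\theta(\epsilon)$.

Suppose otherwise. Applying (1) to $t\hat p_t$ and to $n_T-n_{t-1}$ gives $|u(v)-r\hat p(v)|\le4\epsilon r\sqrt{p(v)}$ for all $v$. By Lemma 3,
$$y(w)-u(w)\le8\epsilon r\sqrt{\Gamma p(w)}\le\frac{rp(x)}{25\Gamma}.$$
On the other hand, $y(w)>u(w)$ and (5) give $s\ge\frac9{11}r$. Then (6) and (2) give $y(w)-u(w)>rp(x)/(22\Gamma)$. This contradiction proves the claim.

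Since $r\ge T-t+1$, these steps lie among the first $\theta(\epsilon)$ or the last $\theta(\epsilon)$ steps of $[1,T]$. By (3), those two windows together contain at most $2.2\,\theta(\epsilon)p(x)$ volunteers of profile $x$. The debt added is therefore at most
$$\frac{2.2\,\kappa p(x)}{p(w)}\max\Big\{t_0,\frac{80000L\Gamma^3p(w)}{p(x)^2}\Big\}\le44\kappa\Gamma t_0+\frac{176000\,\kappa\Gamma^3L}{p(x)}.$$

Summing both contributions over all pairs, and using $m^2\kappa\le\Gamma^2$, we obtain
$$D_t\le t_0+62\Gamma^3t_0+176000\,\Gamma^4LH\le M.\qquad∎$$

**The closing time.** We claim that
$$f\le T+3M.\tag{8}$$
Suppose $f>T$. Lemma 6 gives a plan $z_T\le Mp$, so $s_{T+1}\le\frac{10}9M$ by (2). Put $t=T+1+\lceil2s_{T+1}\rceil$. Then $t\le T+3M\le2T$. Unless Level has already closed, (C2) holds at step $t$ with $t'=T+1$. This proves (8).

**The closing plan.** We claim that $y_f\le11Mp$.

First, $s_t/t$ is nonincreasing for $t\le f$. Indeed, for $t<f$, the vector $y_t$ or $y_t-e_{x_t}$ belongs to $Q(c_t)$ and is at most $(s_t/t)(n_t+\mathbf 1)$. So if (C2) holds at step $f$ with witness $t$, then
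$$s_f\le2s_t\le f-t\le t.\tag{9}$$

Suppose $f<t_0$. Since $\hat p_f\ge\mathbf 1/f$, either closing condition gives $s_f\le16mf$. By (3), $y_f\le16mf\hat p_f\le18mt_0p\le Mp$.

Suppose now $f\ge t_0$. By (2), it suffices to prove $s_f\le10M$. Under (C1), we have $s_f\le16m/(0.9p_{\min})\le M$. Under (C2) with witness $t$, it suffices by (9) to prove $f-t\le10M$. This follows from (9) if $t<t_0$, and from (8) if $t\ge T$ or $T=\lceil3M\rceil$.

The remaining case is $t_0\le t<T=\tau^*$. By Lemma 1 and (2), the set $Q(c_{t-1})$ contains an integer plan that is at most $(1.1s_t+m/p_{\min})p$. This plan cannot be at most $n_{T-1}-n_{t-1}$, since an admissible committee would then exist at time $\tau^*-1$. By (4),
$$0.95(T-t)-0.05t_0<1.1s_t+m/p_{\min},$$
so $T-t\le1.2s_t+M$. Together with (8) and (9), this gives $f-t\le0.6(f-t)+4M$. Hence $f-t\le10M$, and the claim is proved.

**The total delay.** The rounded closing plan is at most $11Mp+m\mathbf 1\le12Mp$. By (4), it is collected from the first $\lceil13M\rceil$ volunteers starting with $x_f$. Therefore
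$$\tau\le f+13M\le T+16M\le\tau^*+19M.$$
Level does not depend on $\delta$, so this bound holds with probability at least $1-\delta$ for every $\delta$. Almost sure termination follows, and integrating the tail gives the bound in expectation. ∎

### A.3 Proof of Corollary 1

**Lemma 7.** *If $y$ is balanced and $u\ge0$, then $G(u)\ge\|y\|_1-\Lambda\|(y-u)_+\|_1$.*

*Proof.* Write $y$ as a nonnegative combination of the vertices that define $\Lambda$. For each $x$ in turn, lower the coefficients of vertices that are positive at $x$ until the $x$-coordinate is at most $u(x)$. The vector stays balanced. Each unit removed at $x$ removes at most $\Lambda$ units in total. ∎

The bounds on $R^c(\tau)$ and on the loss follow from admissibility. For the regret, note that $R(\tau)=g^*\tau-K$ and $g^*\le1$.

Let $\sigma=\min\{t:G(n_t)\ge K\}$. Scaling down a balanced vector gives $y\in Q$ with $y\le n_\sigma$. By Lemma 1, $\tau^*-\sigma$ is at most the time needed after $\sigma$ to see every profile $m$ more times. This time has mean at most $mH$. By Chernoff's bound, it is $O((m+\ell)/p_{\min})$ with probability at least $1-\delta/3$. In view of Theorem 1, applied with $\delta/3$, it remains to bound $g^*\sigma-K$.

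*With high probability.* Let $y^*\le p$ be balanced with $\|y^*\|_1=g^*$. For a fixed $t$, Chernoff's bound gives $n_t(x)\ge ty^*(x)-\sqrt{2\ell ty^*(x)}$ for all $x$, with probability at least $1-\delta/3$. Lemma 7 and the Cauchy–Schwarz inequality then give
$$G(n_t)\ge tg^*-\Lambda\sqrt{2m\ell tg^*}.$$
Take the least $t$ with $\sqrt{tg^*}\ge\sqrt K+\Lambda\sqrt{2m\ell}$. On the event above $\sigma\le t$, so
$$g^*\sigma-K\le2\Lambda\sqrt{2m\ell K}+2\Lambda^2m\ell+1.$$

*In expectation.* By linear programming duality, $G(u)=\min_{h\in V}\langle h,u\rangle$ for a finite set $V$ of nonnegative vectors determined by $\rho$. Thus $\sigma=\max_h\sigma_h$, where $\sigma_h=\min\{t:\langle h,n_t\rangle\ge K\}$.

Suppose that $\langle h-h',p\rangle\ne0$ for all distinct $h,h'\in V$. Then a unique $h^*\in V$ has $\langle h^*,p\rangle=g^*$. Wald's identity gives $g^*\mathbb E[\sigma_{h^*}]\le K+\|h^*\|_\infty$.

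For $h\ne h^*$, the difference $(\sigma_h-\sigma_{h^*})_+$ is at most the number of times $t$ with $\langle h-h^*,n_t\rangle<0$. This random walk has bounded steps and positive drift. By Hoeffding's inequality, the expected number of such times is finite, and it does not depend on $K$. Summing over $h$ completes the proof. ∎

### A.4 Proof of Theorem 2

The admissible committees have counts
$$(FJ,FS,MS,MJ)=(a,\ K/2-a,\ K/4+a,\ K/4-a),\qquad0\le a\le K/4.$$
Let $\sigma$ be the arrival time of the $(3K/4)$-th senior, so that $\tau\ge\sigma$. Put $a^*=n_\sigma(MS)-K/4$. Then $n_\sigma(FS)=K/2-a^*$.

*The hindsight time.* Each $n_\sigma(x)$ is binomial or negative binomial, with mean $\frac54Kp(x)$ and variance $O(K)$. By Chebyshev's inequality, all four are within $K\epsilon/4$ of their means, except with probability $O(1/(K\epsilon^2))$. In that case
$$0\le a^*\le\tfrac78K\epsilon\le n_\sigma(FJ),\qquad n_\sigma(MJ)\ge K/4,$$
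and the committee with $a=a^*$ shows that $\tau^*\le\sigma$. For $C_\gamma$ large enough, we obtain $\mathbb P[\tau^*>\sigma]\le e^{-1000\gamma}$.

*The online time.* Put $k=\lceil\gamma/\epsilon^2\rceil$, which is less than $3K/4$ for large $C_\gamma$. Let $\sigma'$ be the arrival time of the $(3K/4-k)$-th senior. Let $a'$ be the number of junior women accepted by time $\sigma'$, and let $Z$ be the number who arrive in $(\sigma',\sigma]$.

If the strategy finishes with parameter $a$, it needs at least $|a-a^*|$ seniors who arrive after $\sigma$. Also $0\le a-a'\le Z+\tau-\sigma$. Hence
$$2(\tau-\sigma)\ge|a^*-a'|-Z.\tag{10}$$
This holds trivially if the strategy never finishes.

Condition on the history up to $\sigma'$, including the strategy's random choices. Then $a^*-a'$ is a constant plus $B\sim\mathrm{Bin}(k,q)$, where $q=\frac53p(MS)\in[\frac13,\frac12]$. The variable $Z$ is independent of $B$ and has mean $\frac53k\epsilon$, so $\mathbb P[Z\le4k\epsilon]\ge\frac12$.

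We use the reverse Chernoff bound of Klein and Young [2015]. If $q,\eta\in(0,\frac12]$ and $\eta^2qk\ge3$, then each of the events $B\ge(1+\eta)qk$ and $B\le(1-\eta)qk$ has probability at least $e^{-9\eta^2qk}$.

Take $\eta=6\epsilon/q$. The conditions hold, and $9\eta^2qk\le973\gamma$. One of the two events forces $|a^*-a'|\ge6k\epsilon$. By (10),
$$\mathbb P[\tau-\sigma\ge k\epsilon]\ge\tfrac12e^{-973\gamma}\ge2e^{-1000\gamma}.$$
Since $k\epsilon\ge\gamma/p_{\min}$, subtracting $\mathbb P[\tau^*>\sigma]$ completes the proof. ∎

### A.5 Proof of Theorem 3

For a binomial variable $B$ with mean $\mu$, Chernoff's bound and the inequality $b\log(b/\mu)-b+\mu\ge(\sqrt b-\sqrt\mu)^2$ give
$$\mathbb P\big[|\sqrt B-\sqrt\mu|>\sqrt\ell\big]\le2e^{-\ell}.$$
Apply this to $n_{k_j}(x)$ and to $N_j(x)=n_{T_{j+1}}(x)-n_{T_j}(x)$, which both have mean $k_jp(x)$. With probability at least $1-4mJe^{-\ell}=1-\delta$, for all $j$ and $x$,
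$$\big(\sqrt{k_jp(x)}-3\sqrt\ell\big)_+^2\le u_j(x)\le N_j(x).\tag{11}$$

*Constraint violation.* Put $Y_{-1}=0$. Since $N_j$ is an integer vector, (11) gives
$$\lfloor Y_j\rfloor-\lfloor Y_{j-1}\rfloor\le\lceil y_j\rceil\le N_j.$$
By induction, episode $j$ ends with exactly the counts $\lfloor Y_j\rfloor$ accepted. Thus $c_T$ is at $\ell_1$-distance less than $m$ from the balanced vector $Y_{J-1}$, and $R^c(T)<m$.

*Regret.* Let $y^*\le p$ be balanced with $\|y^*\|_1=g^*$. By (11), $u_j(x)\ge k_jy^*(x)-6\sqrt{\ell k_jy^*(x)}$. Lemma 7 and the Cauchy–Schwarz inequality give
$$\|y_j\|_1\ge k_jg^*-6\Lambda\sqrt{m\ell g^*k_j}.$$
We have $\sum_jk_j=T-1$. Also $k_j\le2^j$, so $\sum_j\sqrt{k_j}\le3.5\sqrt T$. Summing over the episodes, and losing less than $m$ in the rounding, gives the bound on $R(T)$.

*Representation loss.* If $g^*T\ge2000\Lambda^2m\ell$, the regret bound is at most $g^*T/2$. Then $\|c_T\|_1\ge g^*T/2$, and the loss is at most $2m/(g^*T)$. ∎
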